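# Avalanches of Reversals in Integer Link Linkage Clustering of Random Dissimilarities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Day and Edelsbrunner showed by example that integer link linkage ($K$-ILL) clustering permits reversals when $K\ge 2$, and they displayed an eight-object matrix that causes an avalanche of them. We prove that avalanches are the rule. Fix $K\ge2$, and let $s$ be the least power of two with $s^2\ge K$. For all but a vanishing fraction of the rankings of dissimilarities among $n$ objects, $(1+o(1))n/s$ agglomerations occur below the level of an earlier one. Nearly all belong to a single avalanche, which begins when almost every object is in a cluster of size $s$ and ends with the conjoint partition. For independent uniform dissimilarities we determine the asymptotic level at which it begins. When $K=2$ this level is $1/(4\sqrt{n\ln n})$, and asymptotically half of all agglomerations are reversed.

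**Keywords:** Bootstrap percolation; Integer link linkage; Random dissimilarities; Reversal; Sharp threshold.

## 1. Introduction

Clustering methods that use only the rank order of their input have been valued at least since the work of Johnson (1967). Many follow the same plan. Given a matrix $D=[d_{xy}]$ of dissimilarities among $n$ objects, one starts from the partition $P_0$ into singletons and obtains $P_i$ by agglomerating the two least dissimilar clusters of $P_{i-1}$. Their dissimilarity is the *level* $\alpha_i$. The last partition, which has one cluster, is called *conjoint*. In the *integer link linkage* ($K$-ILL) method of Sneath (1966), clusters $A$ and $B$ have dissimilarity

$$\delta(A,B)=\text{the $J$-th smallest of }\{d_{xy}:x\in A,\ y\in B\},\qquad J=\min\{K,|A||B|\}.$$

Thus 1-ILL is single linkage, while larger values of $K$ prevent one stray link from uniting two large clusters.

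We call the $j$-th agglomeration *reversed* if $\alpha_j<\alpha_i$ for some $i<j$. Day and Edelsbrunner (1985) prove that proportional link linkage never produces a reversal, whereas for each $K\ge2$ some matrix makes $K$-ILL produce one. They also give, as a pathological case, a matrix on which the last three agglomerations of 2-ILL are reversed, and they call this an avalanche. Milligan (1979) and Batagelj (1981) give conditions that exclude reversals from Lance–Williams methods. Gagolewski, Cena, James, and Beliakov (2023) do so for methods based on ordered weighted averages. All these results concern whether a reversal is possible. They leave open the hope that $K$-ILL is monotonic, or nearly so, on most inputs, and we know of no earlier estimate of how often it fails.

We settle this question under the random ranking hypothesis (Ling 1973). Throughout, $K\ge2$ is fixed and the entries $d_{xy}$, $x<y$, are independent and uniform on $(0,1)$. Ties then have probability zero. Statements about partitions and reversals depend only on the ranking, so they hold equally for any continuous distribution. An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$.

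Let $s$ be the least power of two with $s^2\ge K$, and define $p(t)$, $t_c$, and $p_c$ by

$$n\,(s\,p(t))^K\,t^{K-1}=(K-1)!,\qquad t_c=\frac{sK\ln n}{(K-1)^2},\qquad p_c=p(t_c). \tag{1}$$

For example, $p_c=(16n\ln n)^{-1/2}$ when $K=2$, and $p_c=(9n\ln^2n)^{-1/3}$ when $K=3$. Our main result, Theorem 3, says that whp the *peak level* $\alpha^*=\max_i\alpha_i$ is $(1+o(1))p_c$. Just before the peak, almost all objects lie in clusters of size $s$. One cluster then absorbs all the others in $(1+o(1))n/s$ reversed agglomerations. Since no matrix has more than $n-2$ reversed agglomerations, almost every ranking is asymptotically within a factor $s$ of the worst case.

The closest mathematical work concerns percolation on random graphs. Angel and Kolesnik (2018) find the threshold at which a smallest possible seed can spread by absorbing vertices with $K$ links to it. The constant $(K-1)^2/K$ in (1) is their survival exponent. Kolesnik (2017) and Cooley, Kapetanopoulos, and Makai (2019) find sharp thresholds for $K_4$-percolation and jigsaw percolation, in which whole clusters merge under other rules. We borrow independent activation times from Janson, Łuczak, Turova, and Vallier (2012), repeated trials from Bollobás, Riordan, Slivken, and Smith (2017), and the passage to subclusters of intermediate size from Aizenman and Lebowitz (1988).

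Those results do not cover $K$-ILL. Its small clusters merge under complete linkage, so the outcome depends on the order of the links, and the links between the resulting clusters are dependent. Section 2 handles this stage, which is the source of $s$. Section 3 shows, for every fixed $K$, that agglomerations of two sizeable clusters do not lower the threshold. Section 4 gives the matching upper bound, and Section 5 describes the avalanche.

## 2. Formation of Small Clusters

A *$\lambda$-link* is a pair of objects with $d_{xy}\le\lambda$. Let $P(\lambda)$ be the partition just before the first agglomeration whose level exceeds $\lambda$, or the conjoint partition if there is none. This partition is *stable*: any two of its clusters $A,B$ are joined by fewer than $\min\{K,|A||B|\}$ $\lambda$-links. An agglomeration is *cheap* if $|A||B|<K$.

The *history* at step $m$ consists of $P_0,\dots,P_m$ and the entries inside clusters of $P_m$. The remaining entries are *external*.

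**Lemma 1** *Condition on the history at step $m$, and possibly also on the event $P_m=P(\lambda)$. The expectation of any nonnegative nonincreasing function of the external entries is then at most its expectation for independent uniform entries.*

*Proof* Fix the partitions and the internal entries. These determine $\alpha_1,\dots,\alpha_m$. The algorithm produces these partitions exactly when, for each $i<m$, every pair of clusters in $P_i$ other than the agglomerated pair has dissimilarity above $\alpha_{i+1}$. The only further condition that $P_m=P(\lambda)$ places on external entries is that all dissimilarities in $P_m$ exceed $\lambda$. Increasing an external entry preserves all these conditions. By the inequality of Harris (1960), an increasing event and a nonincreasing function of independent variables have nonpositive covariance. ●

In particular, clusters $A,B$ of $P_m$ with bounded sizes satisfy

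$$\Pr\{\delta(A,B)\le\mu\}=O\big(\mu^{\min\{K,|A||B|\}}\big) \tag{2}$$

under either conditioning.

**Lemma 2** *Let $\eta>0$ be a sufficiently small constant, and let $q=n^{-1/K-\eta}$. There is a constant $M\ge\max\{K,5s\}$ such that whp $P(q)$ has*

*(i) no cluster larger than $M$;*

*(ii) at most $q^{-a^2}\ln^2n$ clusters of size $a$, whenever $a^2<K$;*

*(iii) at most $n^{1-\eta}$ clusters of size other than $s$.*

*Proof* (i) Put $f_b=n^{1-\eta(\lceil b/K\rceil-1)}$. We show by induction that, for each fixed $b$, whp at most $f_b$ clusters of size $b$ appear up to $P(q)$. Clusters of equal size are disjoint, so this holds for $b\le K$.

Let $b=a+a'>K$, so that $aa'\ge K$. Consider the first $\lfloor f_a\rfloor$ clusters of size $a$ to appear, and the first $\lfloor f_{a'}\rfloor$ of size $a'$. Apply (2) to each pair at the first step when both are present. The expected number of these pairs that agglomerate at level at most $q$ is

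$$O(f_af_{a'}q^K)=O(f_b\,n^{-(K-1)\eta}).$$

Markov's inequality completes the induction. Choose $M$ so that $f_b<1$ for $b>M$. The first cluster larger than $M$ would have size at most $2M$, so (i) follows.

(ii) Let $a^2<K$ and $0<\lambda<1$. If $P(\lambda)$ has $r$ clusters of size $a$, then there are $r$ disjoint $a$-sets, no two completely joined by $\lambda$-links. This has probability at most $n^{ar}\exp(-\lambda^{a^2}\binom r2)$, which is at most $n^{-r}$ once $r\ge1+2(a+1)\lambda^{-a^2}\ln n$. Hence the expected number of such clusters is $O(\lambda^{-a^2}\ln n)$. Take $\lambda=q$ and use Markov's inequality.

(iii) By (2), the expected number of agglomerations of clusters of size at most $M$ that are not cheap and have level at most $q$ is $O(n^2q^K)$.

Next consider cheap agglomerations of sizes $a<b$ with level in $(\lambda,2\lambda]$. They occur after $P(\lambda)$ is reached. The clusters of size $a$ present from then on are disjoint, and each contains a cluster of $P(\lambda)$ of size at most $a$. Their expected number is therefore $O(\lambda^{-a^2}\ln n)$. At most $n$ clusters of size $b$ ever appear. Apply (2) at the first step, from $P(\lambda)$ on, when both members of a pair are present. The expected number of these agglomerations is $O(n\lambda^{ab-a^2}\ln n)=O(n\lambda\ln n)$. Summing over $\lambda=q/2,q/4,\dots$ gives $O(nq\ln n)$.

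A cluster built only by cheap agglomerations of equal sizes has size $2^i\le s$. If $2^i<s$, then $(2^i)^2<K$ and the estimate in (ii) applies. Thus the expected number of clusters with size at most $M$ and different from $s$ is

$$O\big(n^2q^K+nq\ln n+q^{-(K-1)}\ln n\big)=o(n^{1-\eta}).$$

Markov's inequality and (i) give (iii). ●

We call the clusters of $P(q)$ *atoms*. A set is *regular* if it is an atom of size $s$, and *irregular* otherwise.

## 3. A Lower Bound for the Peak Level

Fix atoms satisfying Lemma 2. Let $t$ be a constant multiple of $\ln n$, and put

$$p=p(t),\qquad \nu(u)=(u/t)^{K-1}.$$

In this section every set is a union of atoms, and pairs of objects in different atoms are links independently with probability $p$.

A set is *feasible* if it is an atom, or the union of two disjoint feasible sets $A,B$ joined by at least $\min\{K,|A||B|\}$ links. A *piece* is an atom, or such a union with $|A||B|<K$. Pieces have at most $M$ objects. Every feasible set that is not a piece splits into two feasible sets joined by $K$ links.

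Every cluster that $K$-ILL forms between $P(q)$ and $P(p)$ is feasible with respect to the $p$-links, and adding links preserves feasibility. By Lemma 1, upper bounds for the existence and the expected number of feasible sets therefore carry over to $K$-ILL.

Let $H(j)$ be the expected number of irregular feasible sets of size $j$. We first bound it by counting links. Put $\gamma=(K-1)!\,e^{K+1}/(2K)^K$. Increasing $K$ by one multiplies $\gamma$ by $(e/2)(K/(K+1))^{K+1}<1$, so $\gamma\le e^3/16$.

**Lemma 3** *If $\eta$ is small enough in terms of $K$, the expected number of irregular pieces is at most $2n^{1-\eta}$. Moreover, $H(j)\le n^{1-\eta}t^{O(1)}$ for $j<2s$, and*

$$H(j)=O\big(n\,[\gamma\nu(j)]^{j/s-1}\big)\qquad\text{for }2s\le j\le t. \tag{3}$$

*Proof* Put $\beta(b)=\min\{1,b^2/K\}$. We claim that the expected number of feasible sets of size $b\le K$ is at most $n^{\beta(b)+O(\eta)}$, with an implied constant depending only on $K$. Atoms obey this bound by Lemma 2(ii). Since $p\le n^{-1/K}$, unions of sets of sizes $a\le b$ contribute, by induction, at most

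$$n^{\beta(a)+\beta(b)-\min\{1,ab/K\}+O(\eta)}\le n^{\beta(b)+O(\eta)}.$$

As $\beta(b)\le\beta(a+b)$, the claim follows. When $ab<K$, the exponent on the left is at most $1-1/K+O(\eta)$, both for $a=b$ and for $a<b$. With Lemma 2(iii), this gives the bound on pieces.

A feasible set of size $j\le t$ splits into $r_0$ regular and $r_1$ irregular pieces, with at least $K(r-1)$ links between different pieces, where $r=r_0+r_1$. The events inside different pieces and between pieces are independent. The expected number of such sets is thus at most

$$\frac{(n/s)^{r_0}}{r_0!}\,(2n^{1-\eta})^{r_1}\,\frac{(j^2p/2)^{K(r-1)}}{(K(r-1))!}.$$

Use (1) together with $r_0!\ge t^{-r_1}(r/e)^{r-1}$ and $(K(r-1))!\ge e^{-K}(Kr/e)^{K(r-1)}$. The bound becomes

$$e^K\,\frac ns\,(2st\,n^{-\eta})^{r_1}\left[\gamma\nu(j)\Big(\frac j{sr}\Big)^{K+1}\right]^{r-1}.$$

For an irregular set with $r_1=0$ we have $r=j/s\ge2$, and this is (3). In general $|j/s-r|\le Mr_1$ and $(j/(sr))^{r-1}\le e^{|j/s-r|}$. A term with $r_1\ge1$ is therefore at most $(n^{-\eta}t^{O(1)})^{r_1}\,n[\gamma\nu(j)]^{j/s-1}$. Summing over $r_0\le t$ and $r_1\ge1$ completes the proof. ●

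We now fix $\eta$ and $M$. Counting links does not give the sharp threshold, so we next grow feasible sets in a prescribed order.

A *chain* consists of a *seed* $S$ and *members* $B_1,\dots,B_m$, all disjoint, such that each $B_i$ has at least $K$ links to $S\cup B_1\cup\dots\cup B_{i-1}$ and is either regular or no larger than that union. Every feasible set is the union of a chain whose seed is a piece and whose members are feasible. To see this, split the set, take the smaller part as the last member, and continue in the larger part until it is a piece.

Given $S$ and a family $\mathcal F$ of disjoint sets outside $S$, define a *search* as follows. Start a list with the objects of $S$. At time $\tau=1,2,\dots$, examine the links from the $\tau$-th listed object to the unlisted members of $\mathcal F$. Append the objects of every such member $F$ that now has at least $K$ links to the first $\tau$ objects, provided $F$ is regular or $|F|\le\tau$. Stop when all listed objects have been examined.

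The sets listed by a search form a chain. Conversely, the search lists every chain with seed $S$ and members in $\mathcal F$, since the first unlisted member would qualify at the final time.

No pair is examined twice. We may therefore give each $F\in\mathcal F$ its own infinite sequence of independent $\mathrm{Bin}(|F|,p)$ variables, the $\tau$-th serving as its number of links to the $\tau$-th listed object. This sequence determines the time $T_F$ at which $F$ is appended if the search lasts that long. The times $T_F$ are independent of one another, and of all links inside $S$ or inside members of $\mathcal F$.

A set of size $j$ receives its $K$-th link at time $\tau$ with probability at most $jp\,(j\tau p)^{K-1}/(K-1)!=(j/s)^K\nu(\tau)/n$. Allowing for the wait until time $j$, we obtain

$$\Pr\{T_F=\tau\}\le\begin{cases}\nu(\tau)/n,&F\text{ regular},\\ j^{K+1}\nu(\tau)/n,&F\text{ irregular of size }j\le\tau.\end{cases} \tag{4}$$

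Give list position $u$ the weight $\varphi(u)=\nu(u)^{-1/s}$, and put

$$W(\tau,j)=\prod_{u=\tau+1}^{\tau+j}\varphi(u).$$

A set appended at time $\tau$ occupies positions after $\tau$, and $\varphi$ decreases. Hence $W(T_F,|F|)$ is at least the product of the weights of the positions that $F$ occupies. If $S$ is a piece and $|S|\le k\le t$, Stirling's formula gives

$$\prod_{u=|S|+1}^{k}\varphi(u)^{-1}\le t^{O(1)}\Big(\frac{k}{et}\Big)^{(K-1)k/s}. \tag{5}$$

The next lemma says that irregular members, of all sizes together, carry little weight.

**Lemma 4** *Let $R(j,\tau)=H(j)\,j^{K+1}\nu(\tau)\,W(\tau,j)/n$. Then $\sum_{1\le j\le\tau\le t}R(j,\tau)=O(\ln t)$.*

*Proof* By Lemma 3, the terms with $j<2s$ total $n^{-\eta}t^{O(1)}$. For $j\ge2s$, (3) gives

$$R(j,\tau)=O\Big(j^{K+1}\gamma^{j/s}\,(\tau/j)^{K-1}\prod_{i=1}^j\Big(\frac j{\tau+i}\Big)^{(K-1)/s}\Big).$$

Since $\sum_{i=1}^j\ln(1+i/j)\ge j\int_0^1\ln(1+z)\,dz=j\ln(4/e)$ and $\tau\ge j$,

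$$\prod_{i=1}^j\frac j{\tau+i}=\prod_{i=1}^j\frac j{j+i}\cdot\frac{j+i}{\tau+i}\le\Big(\frac e4\Big)^j\Big(\frac{2j}{\tau+j}\Big)^j.$$

As $j/s\ge2$, it follows that $R(j,\tau)=O\big(j^{K+1}(\gamma e/4)^{j/s}(j/\tau)^{K-1}\big)$. The sum of $(j/\tau)^{K-1}$ over $j\le\tau\le t$ is $O(j\ln t)$. The remaining sum over $j$ converges because $\gamma e/4\le e^4/64<1$. ●

We use this estimate twice. The first use removes $\gamma$ from (3), which matters because $\gamma>1$ when $K=2$.

**Lemma 5** *For $k\le t$, $H(k)\le n\,t^{O(1)}\nu(k)^{k/s}$.*

*Proof* Each feasible set of size $k$ is the union of a piece $S$ and a family $\mathcal F$ of feasible sets, all of which the search lists before time $k$. In that case $\prod_F W(T_F,|F|)\ge\prod_{u=|S|+1}^k\varphi(u)$. Put

$$w_F=\Pr\{F\text{ is feasible}\}\cdot E\big[W(T_F,|F|)\,\mathbf 1_{T_F<k}\big].$$

Apply Markov's inequality and independence to each pair $(S,\mathcal F)$. The expected number of pieces is at most $n$, and $\sum_{\mathcal F}\prod_{F\in\mathcal F}w_F\le\exp(\sum_Fw_F)$. So (5) yields

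$$H(k)\le n\,t^{O(1)}\Big(\frac k{et}\Big)^{(K-1)k/s}\exp\Big(\sum_Fw_F\Big).$$

There are at most $n/s$ regular sets. By (4) and $W(\tau,s)\le1/\nu(\tau)$, they contribute at most $k/s$ to the sum. Irregular sets contribute $O(\ln t)$ by Lemma 4. Hence $H(k)\le n\,t^{O(1)}\nu(k)^{k/s}e^{-(K-2)k/s}$. ●

**Theorem 1** *Fix $\varepsilon>0$, and let $t=(1+\varepsilon)t_c$. Then whp every cluster of $P(p(t))$ has fewer than $t$ objects. In particular, $\alpha^*>p(t)$.*

*Proof* Let $k=\lfloor\xi t\rfloor$, where the constant $\xi\in(0,1)$ will be chosen later. It suffices to show that whp no feasible set has $k$ or more objects.

For a set $S$ and a family $\mathcal G$ of disjoint irregular sets outside $S$, run the search in which $\mathcal F$ consists of $\mathcal G$ and all regular atoms disjoint from $S$ and $\bigcup\mathcal G$. Say that $(S,\mathcal G)$ *succeeds* if $S$ is a piece, all members of $\mathcal G$ are feasible, and the list reaches length $k$. That length is then reached before time $k$.

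A feasible set of size at least $k$ provides a successful pair through its chain. Choose a successful pair with $\mathcal G$ minimal. Every $F\in\mathcal G$ then has $T_F<k$. Otherwise the sets listed before time $k$ would form a chain without $F$, and $(S,\mathcal G\setminus\{F\})$ would succeed.

The list may overshoot $k$, so we need weights that are at least one. Define $W_+$ and $R_+$ as before, with $\max\{1,\varphi\}$ in place of $\varphi$. Success implies

$$\prod_{F\in\mathcal F:\ T_F<k}W_+(T_F,|F|)\ \ge\prod_{u=|S|+1}^k\varphi(u).$$

We apply Markov's inequality as in Lemma 5, except that regular atoms need not be listed. By (4), each regular atom contributes an expected factor of at most

$$1+\sum_{\tau<k}\frac{\nu(\tau)}n\Big(\frac1{\nu(\tau)}-1\Big).$$

Together they contribute at most $\exp\big((t/s)(\xi-\xi^K/K)+O(1)\big)$. The sum over $\mathcal G$ contributes at most $\exp\big(\sum_{j\le\tau<k}R_+(j,\tau)\big)$.

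If $\tau+j\le t$, then $R_+=R$. If $\tau+j>t$, then $j>(1-\xi)t$, and Lemma 5 gives

$$R_+(j,\tau)\le t^{O(1)}\prod_{u=\tau+1}^{\tau+j}\Big(\frac j{\min\{u,t\}}\Big)^{(K-1)/s}.$$

Every ratio here is at most one. At least half of them have $u\ge3j/2$ and so are at most $\max\{2/3,\xi\}$. These terms $R_+$ are thus exponentially small in $t$, and $\sum R_+=O(\ln t)$ by Lemma 4.

Combining these estimates with (5), a feasible set of size at least $k$ exists with probability at most

$$n\,t^{O(1)}e^{-(t/s)I(\xi)},\qquad I(\xi)=(K-1)(\xi-\xi\ln\xi)-\xi+\xi^K/K.$$

Now $I(1)=(K-1)^2/K$, so $(t/s)I(1)=(1+\varepsilon)\ln n$. For $\xi$ close enough to one, the probability tends to zero. ●

## 4. An Upper Bound for the Peak Level

We first show that a moderately large cluster cannot stop growing. Say that a set $X$ of objects *expands at level $\lambda$* if some object outside $X$ has at least $K$ $\lambda$-links to $X$. By stability, such a set is not a cluster of $P(\lambda')$ for any $\lambda'\ge\lambda$.

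**Lemma 6** *Whp every set $X$ with $\ln^3n\le|X|<n$ expands at level $p_c/2$, and every set $X$ with $Kn/\ln n\le|X|<n$ expands at level $32(\ln n)/n$.*

*Proof* Let $j=|X|$, and let $\lambda$ be the level in question. If $j\lambda\ge2K$, Chernoff's bound shows that a given outside object has fewer than $K$ links to $X$ with probability at most $e^{-j\lambda/8}$. Then $X$ fails to expand with probability at most

$$e^{-j(n-j)\lambda/8}\le n^{-2\min\{j,n-j\}}.$$

The case $j\lambda<2K$ arises only for $\lambda=p_c/2$. Here $j=o(n)$, and each outside object has $K$ links to $X$ with probability $\Omega((j\lambda)^K)$. By (1), the failure probability is at most $\exp(-\Omega(j\,(j/\ln n)^{K-1}))\le n^{-2j}$.

There are at most $n^{\min\{j,n-j\}}$ sets of size $j$, so the total failure probability is $O(1/n)$. ●

**Theorem 2** *Fix $0<\varepsilon<1$, and let $t=(1-\varepsilon)t_c$. Then whp $\alpha^*\le p(t)$.*

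*Proof* Put $p=p(t)$. By Lemma 6 it suffices to find $\ln^3n$ objects in one cluster of $P(p)$.

Condition on the $q$-links and their values. They determine $P(q)$, which we may assume satisfies Lemma 2. The other entries are independent and uniform on $(q,1)$. Hence the $p$-links contain a random graph in which pairs appear independently with probability $(p-q)/(1-q)=(1-o(1))p$. We use only the links of this graph.

Let $m=\lfloor\sqrt{\ln n}\rfloor$ and $g=\lceil\ln^3n\rceil$, and put all regular atoms in a pool. A *trial* removes one atom from the pool to form generation $0$. For $i=0,\dots,g-1$, it examines the links from generation $i$ to the pool. Let $X_i$ count the pool atoms whose number of links to generations $0,\dots,i$ now reaches $K$ for the first time. If $X_i<m$, the trial fails. Otherwise $m$ of these atoms leave the pool to form generation $i+1$. By stability and induction, all generations of a trial lie in one cluster of $P(p)$. So one successful trial is enough.

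Make $\lfloor n/\ln^5n\rfloor$ trials. Each removes at most $\ln^4n$ atoms, so the pool always holds $(1-o(1))n/s$ atoms. No pair between two remaining atoms has been examined. It is therefore enough to show that each trial, given the previous ones, succeeds with probability at least $n^{-1+\varepsilon/2-o(1)}$.

As in Section 3, assign each pool atom its sequence of link counts in advance. The atoms then independently choose which $X_i$, if any, they contribute to, and each contributes with probability $\pi\le(\ln n)^{O(1)}/n$. The contribution of one atom can be coupled with independent Poisson variables of the same means, with error probability at most $\pi^2$ (Le Cam 1960). Up to an error of $n^{-1+o(1)}$, we may thus treat the $X_i$ as independent Poisson variables.

For $i\ge2$, generations $0,\dots,i-1$ contain more than $(i-1)sm$ objects. Counting atoms with $K-1$ links to them and one link to generation $i$, we get from (1)

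$$EX_i\ge(1-o(1))\,m\Big(\frac{(i-1)sm}{t}\Big)^{K-1}\ge m\nu_i,\qquad \nu_i=\Big(\frac{(i-1)sm}{t'}\Big)^{K-1},$$

where $t'=(1-\varepsilon/2)t_c$. Since $s^2\ge K$, both $EX_0$ and $EX_1$ are $\Omega(t^{1-K})$. Hence $X_0,X_1\ge m$ with probability at least $e^{-O(m\ln t)}=n^{-o(1)}$.

Let $\psi(z)=z-1-\ln z$ for $0<z\le1$, and $\psi(z)=0$ for $z>1$. Comparison with a Poisson variable of mean $m\min\{\nu_i,1\}$ gives

$$\Pr\{X_i\ge m\}\ge e^{-m\psi(\nu_i)}/(e\sqrt m).$$

We use this for the $O(\sqrt{\ln n})$ indices with $\nu_i<2$. Their denominators multiply to $n^{o(1)}$. Since $\psi$ is nonincreasing,

$$m\sum_{i\ge2}\psi(\nu_i)\le\frac{t'}s\int_0^1\psi(z^{K-1})\,dz=\frac{t'}s\cdot\frac{(K-1)^2}K=\Big(1-\frac\varepsilon2\Big)\ln n.$$

For each remaining index, Chernoff's bound gives $\Pr\{X_i<m\}\le e^{-m/4}$, and $ge^{-m/4}\to0$. Multiplying the probabilities gives the required bound. ●

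## 5. The Avalanche

Let $P^*$ be the partition just before the agglomeration at the peak level.

**Theorem 3** *Fix $K\ge2$, and apply $K$-ILL to independent uniform dissimilarities among $n$ objects. Then whp:*

*(a) $\alpha^*=(1+o(1))p_c$.*

*(b) Every cluster of $P^*$ has fewer than $\ln^3n$ objects, and all but $o(n)$ objects lie in clusters of size $s$.*

*(c) Each agglomeration after the peak is reversed and adds one cluster of $P^*$ to a single growing cluster. The number of these agglomerations and the total number of reversed agglomerations are both $(1+o(1))n/s$.*

*(d) All but at most $Kn/\ln n$ of the agglomerations after the peak have level at most $32(\ln n)/n$.*

*Proof* (a) This follows from Theorems 1 and 2, since $p((1\pm\varepsilon)t_c)=(1\pm\varepsilon)^{-(K-1)/K}p_c$.

(b) By (a), $P^*=P(\lambda)$ for some $\lambda$ between $p_c/2$ and $2p_c$. As $P^*$ is not conjoint, Lemma 6 bounds its cluster sizes. All its clusters are feasible at level $2p_c$, which equals $p(t)$ for a constant multiple $t$ of $\ln n$.

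A feasible set larger than $M$ contains a feasible set with size in $(M,2M]$, as one sees by repeatedly splitting it and keeping the larger part. Let $Z_j$ count the irregular feasible sets of size $j$. The number of objects in irregular clusters of $P^*$ is then at most

$$\sum_{j\le M}jZ_j+\ln^3n\sum_{M<j\le2M}Z_j.$$

Given atoms satisfying Lemma 2, Lemmas 1 and 3 show that $EZ_j=O(n/\ln n)$ in the first sum. Since $M\ge5s$, they give $EZ_j=O(n/\ln^4n)$ in the second. Markov's inequality proves (b).

(c) Every level after the peak is below $\alpha^*$. Any two clusters of $P^*$, other than the pair agglomerated at the peak, have dissimilarity above $\alpha^*$. By induction, each later agglomeration therefore joins a cluster of $P^*$ to the cluster containing that pair. There are $|P^*|-2=(1+o(1))n/s$ such agglomerations.

It remains to count reversals before the peak. If $|A||B|\le K$, then $\delta(A,B)$ is the largest entry between $A$ and $B$. Every earlier partition contains clusters $A'\subseteq A$ and $B'\subseteq B$, and they satisfy $\delta(A',B')\le\delta(A,B)$. So the agglomeration of $A$ and $B$ is not reversed. Every agglomeration used to build a cluster of size $s$ is of this kind, because $s^2/4<K$. By (b), only $o(n)$ other agglomerations precede the peak.

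(d) After at most $Kn/\ln n$ steps, the growing cluster has at least $Kn/\ln n$ objects. From then on, Lemma 6 supplies another cluster whose dissimilarity from it is at most $32(\ln n)/n$. ●

## 6. Conclusion

For every fixed $K\ge2$, the failure of monotonicity found by Day and Edelsbrunner occurs for almost all rankings and affects a fraction $1/s+o(1)$ of the agglomerations. The reversals are also deep. For uniform entries, nearly all of them lie below the peak by a factor of at least $n^{1-1/K-o(1)}$. One can hide them by replacing each level with the largest level so far, but the top of the dendrogram then collapses to a single node with $(1+o(1))n/s$ children.

Three questions remain open. First, we have counted agglomerations lying below some earlier level. The number with $\alpha_j<\alpha_{j-1}$ is whp positive by Theorem 3, and we expect it to be linear in $n$, but we have not proved this. Second, our estimates require $K$ to be fixed. Since $K\ge n^2/4$ gives complete linkage, it would be interesting to know how fast $K$ must grow for the avalanche to disappear. Third, our proofs use independence of the entries, so they do not apply to distances between random points in a space of fixed dimension.
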